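# THE MINIMAL SPANNING TREE OF A PLANAR SAMPLE CONVERGES TO THE BROWNIAN WEB ALONG A DENSITY GRADIENT

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the Euclidean minimal spanning tree of $n$ independent observations from a planar density $f$, near an arc of a gradient line on which $f$ is positive, of class $C^3$ and free of critical points. After a magnification across the arc and a deterministic change of clock along it, the branches of the tree are shown to converge in law to the Brownian web. The scaling is an explicit integral involving one universal function. Up to a factor $n^{o(1)}$, the transversal scale is determined by the critical window of continuum percolation, and it lies between $n^{-1/8-o(1)}$ and $n^{-c}$ for an absolute $c>0$. No critical exponent and no conformal invariance is assumed. Two applications are given: the limit law of the tree as an estimator of a gradient line, and the probability that two observations belong to the same branch.

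Minimal spanning tree  Density gradient  Brownian web  Continuum percolation  Asymptotic normality  Dot pattern

## 1. INTRODUCTION

The subject of this paper is the information about a probability density that is carried by the minimal spanning tree (MST) of a sample. The tree is attractive in pattern recognition because it adapts to the spatial arrangement of the data and has no smoothing parameter.

Chaudhuri, Chaudhuri and Murthy [1] took the window of a kernel estimator from the length of the MST. They then used the estimate to find representative points and the skeleton of a dot pattern. Their procedure keeps only one number from the tree. It is natural to ask how the tree itself is organized by the density, and what resolution it has.

The tree has been used to describe clusters since Zahn [2]. Hartigan [3] and Penrose [4] studied the clusters obtained by cutting its long edges, and Stuetzle [5] proposed pruning it to find modes. Gradient lines of the density, on which mode seeking rests, are usually estimated by smoothing [6, 7].

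In probability, the length of the MST is well understood [8, 9], but much less is known about its shape. For homogeneous planar models, subsequential scaling limits exist [10]. Garban, Pete and Schramm [11] proved convergence for a homogeneous model on the triangular lattice. In a gradient, Nolin [12] analysed the percolation front on that lattice, and physicists have described invasion percolation as a chain of critical blobs [13]. The Brownian web [14] is known to be the limit of forests whose edges are given a direction by a local rule, such as the directed spanning forest [15]. The MST has neither a prescribed direction nor a local rule. We know of no earlier identification of a scaling limit for the MST of a Euclidean sample.

We identify this limit in the plane, along gradient lines of a positive $C^3$ density and away from its critical points. The branches follow the gradient, with a bias that is negligible compared with their fluctuations. They fluctuate as independent Brownian motions and join when they meet.

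The proof compares the sample locally with a scale invariant Poisson process. We show that its branches diffuse, merge and forget their past. We also show that a perturbation of the edge lengths changes their course with a probability nearly proportional to the size of the perturbation. The percolation estimates follow the scheme of Kesten [16]. For the present model, the quasi-multiplicativity estimate was proved at the critical point in [17]; we prove the near-critical version that we need.

The branches and their scaling are defined in Section 2. The theoretical results are in Section 3 and the applications in Section 4.

## 2. DESCRIPTION OF THE BRANCHES

Let $x_1,\dots,x_n$ be independent with density $f$ on $\mathbb R^2$. The *run* from an observation $p$ is Prim's algorithm started at $p$. It repeatedly adds the shortest edge leaving the set already reached. All these edges belong to the MST.

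**Assumption 1.** The curve $\varphi(v)$, $v_0\le v\le v_1$, is an arc of a gradient line of $f$, with $f(\varphi(v))=v$ and $0<v_0<v_1$. In a neighbourhood of the arc, $f$ is $C^3$ and $\nabla f\ne0$.

Nothing is assumed elsewhere. Let $u$ be a $C^2$ function near the arc that is constant on gradient lines, vanishes on the arc and has $\nabla u\neq0$.

*The scaling.* Take a Poisson process of intensity $m|y|^{-2}$ on $1/9\le|y|\le3$. Start a run at the point nearest to $(1,0)$. Let $\vartheta\in(-\pi,\pi]$ be the polar angle of the first point it reaches in $|y|<1/e$, with $\vartheta=0$ if there is none. Put $\Theta(m)=E\vartheta^2$, and define

$$V_n(v)=\int_{v_0}^{v}\left[\frac{2f\,|\nabla u|^2}{|\nabla f|^2}\;\Theta\!\left(\frac{4nf^3}{|\nabla f|^2}\right)\right](\varphi(v'))\,dv',\qquad \rho_n=\sqrt{V_n(v_1)},\qquad \tau_n(v)=\frac{V_n(v)}{V_n(v_1)}. \tag{1}$$

The formula extends slightly beyond $[v_0,v_1]$.

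*The paths.* Let $p$ be an observation near the arc with $v_0\le f(p)\le v_1$ and $|u(p)|\le\rho_n\log n$. Its *branch* is the MST path from $p$ to the first point with $f\ge v_1$ reached by its run. Two branches that meet coincide afterwards. Their *merging time* is the value of $\min(\tau_n(f),1)$ at the first common vertex, and is $1$ if they are disjoint.

Let $p=p_0,p_1,\dots$ be the points of the run that set a new record of $f$. The *path* of $p$ is the linear interpolation of the points $(\tau_n(f(p_j)),\,u(p_j)/\rho_n)$ up to time $1$. Let $\mathcal B_n$ be the set of all these paths. They are all defined with probability tending to one; otherwise define $\mathcal B_n$ arbitrarily.

Extend each path as a constant before its starting time. The distance between paths $\pi,\pi'$ with starting times $\tau,\tau'$ is $|\tau-\tau'|+\sup|\tanh\pi-\tanh\pi'|$. Sets of paths carry the Hausdorff distance. The *Brownian web* $\mathcal B$ on $[0,1]$ is the closure of a family of coalescing standard Brownian motions started from a countable dense subset of $[0,1]\times\mathbb R$. It is compact when the values $\pm\infty$ are allowed [14].

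*The critical window.* Let $\mathcal P$ be a Poisson process of unit intensity. Let $G_t$ join its points at distance less than $t$ by straight edges, and let $t_c$ be the percolation threshold. For a $3b\times b$ rectangle, called a *brick*, define:

- $p_t(b)$, the probability that the union of the edges contains a lengthwise crossing (an *occupied* crossing);
- $p_t^*(b)$, the probability that some lengthwise crossing meets no edge (a *vacant* crossing).

With $b_0=20t_c$ and a small absolute $\varepsilon_0>0$ fixed in the Appendix, put

$$W(s)=\{t\in[0.99t_c,1.01t_c]:\ p_t(b)\le1-\varepsilon_0,\ p_t^*(b)\le1-\varepsilon_0\ \text{ for } b_0\le b\le s\}.$$

This is an interval containing $t_c$. Let $S=S_n$ be the largest power of $2$ with $|W(S)|\ge S/\sqrt n$, and put $\sigma=\sigma_n=S/\sqrt n$.

## 3. THEORETICAL STUDY

We first state seven lemmas, which are proved in the Appendix. The two theorems follow them.

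### 3.1. Notation and lemmas

**Lemma 1.** There are absolute constants $c,C,c_1>0$ such that $c/s\le|W(s)|\le Cs^{-c_1}$ for $s\ge b_0$. Consequently $S\ge cn^{1/4}$ and $\sigma\le Cn^{-c_1/4}$, with other values of $c,C$.

Until the last step of the proof of Theorem 2, the sample is replaced by a Poisson process of intensity $nf$. All lengths are magnified by $\sqrt n$.

Fix a small $\varepsilon>0$ and put $L=n^\varepsilon$ and $\ell=SL$. Constants may depend on $f$ and $\varepsilon$, but exponents of $L$ depend on neither. By Lemma 1 we may take $\varepsilon$ so small that each of the finitely many powers $L^C$ used below is at most $\min(\sigma^{-1/10},S^{1/2})$.

A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. Bounds and measurability statements are understood up to events of negligible probability. Formally, a variable is computed from the points in the stated region only, and is truncated if it is undefined or violates the stated bound. We use polynomially many variables, each bounded by a power of $n$. By Markov's inequality, these changes have a negligible effect on conditional expectations, outside a negligible event.

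The *height* of a point and the *level* of an edge of magnified length $|e|$ are

$$h=\tfrac12\sqrt n\,\log f,\qquad \lambda(e)=\sqrt n\,\log(t_c/|e|).$$

Thus edges of length $|e|$ are critical at height $\lambda(e)$. Let $G(z)$ be the graph of the edges of level greater than $z$.

Fix $v_2$ slightly above $v_1$ and call $\{f\ge v_2\}$ the *target*. Runs are continued until they reach it. Let $Q$ be a small closed neighbourhood of the arc, bounded by gradient lines and level curves and disjoint from the target. Levels are taken in the range of heights of $Q$.

Let $\mathcal C(z)$ be the set of points joined to the target in $G(z)$. The *gate* $g_p(z)$ is the first point of $\mathcal C(z)$ reached by the run from $p$. From then on the run uses only edges of $G(z)$ and coincides with the run from $g_p(z)$. Gates lie on the tree path from $p$ to the target. This is a path of the MST with the target contracted, so each of its tails maximizes the lowest level among paths to the target.

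**Lemma 2.** Outside a negligible event, the following hold for every run while it is in $Q$, and every $z\ge h(p)$.

(i) The height of $g_p(z)$ is within $\ell$ of $z$.

(ii) Until it first reaches height $z+\ell$, the run stays above $h(p)-\ell$ and within distance $L(z-h(p)+\ell)$ of $p$. It uses only edges shorter than $\log^2n$, and by that time it has passed $g_p(z)$.

In particular, $g_p(z)$ is determined by nearby points with heights in $[h(p)-2\ell,\,z+2\ell]$.

The *model* is the case $f^*(y)=\mu|y-o|^{-2}$ on an annulus about $o$, with $\mu$ in a compact subset of $(0,\infty)$. Lemma 2 applies to it as well. The *abscissa* of a point is $\sqrt n$ times its polar angle, followed continuously. In the coordinates of abscissa and height, the model is invariant under translations and under reflections in vertical lines. By Lemma 2, the boundary of the annulus plays no role.

Let $X_p(z)$ be the abscissa of $g_p(z)$. In Lemmas 5–7, coordinates and levels are measured from a fixed location $y$, and $X(z)$ refers to the Poisson point nearest to $y$.

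**Lemma 3.** In the model, the mean number of distinct gates $g_p(z)$ with $h(p)\le z-5\ell$, per unit of abscissa, is at most $L^C/S$.

**Lemma 4.** Let $y$ be an interior point of $Q$ and let $D=SL^k$, $k\ge4$. Let $f^*$ be a model with $f^*(y)=f(y)$, whose gradient at $y$ has the direction of $\nabla f(y)$ and differs from it by at most $\eta$. On the disc of radius $D$ about $y$ there is a map $\Phi$ carrying $f$ to $f^*$. It changes positions, heights and levels by at most $\delta=CD(\eta+D/\sqrt n)$.

Couple the two processes by $\Phi$ on the part of the disc above $h(y)$. Let $z'=h(y)+10\ell$ and fix $z''\in[z',\,h(y)+DL^{-2}]$. Exclude a negligible event and an event of probability at most $(\eta+\sigma)L^{C(k)}$ that depends only on the model process. Then, whenever $h(p)\le h(y)$ and $q=g_p(z')$ is within $D/2$ of $y$, the point $\Phi(g_p(z''))$ is the model gate of $\Phi(q)$ at level $z''$.

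**Lemma 5.** We have $\sigma L^{-C}\le\Theta(n\mu)\le\sigma L^C$. If $H=SL^k$ with $k$ sufficiently large, then in the model

$$EX(H)^2=(1+o(1))\,H\sqrt n\,\Theta(n\mu),\qquad E\big(X_p(H)-X(H)\big)^2=o\big(EX(H)^2\big)$$

for any random choice of a Poisson point $p$ within $SL^3$ of $y$.

**Lemma 6.** For every $k$ there is $k'$ such that in the model, with probability $1-o(1)$, all points within $SL^k$ of $y$ have the same gate at level $SL^{k'}$.

**Lemma 7.** There is $J=SL^C$ with the following property in the model. Let $p$ be a point below height $20\ell$, chosen using only the points below that height and independent randomness. Then $E[X_p(z')-X_p(z)]$ is negligible for $J\le z,z'\le\sqrt n$.

### 3.2. Main theorems

**Theorem 1 (order of the fluctuations).** We have $\Theta(n)=\sigma_n\,n^{o(1)}$. Under Assumption 1, $\rho_n=\sigma_n^{1/2}n^{o(1)}$. In particular, for an absolute $c>0$ and all large $n$,

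$$n^{-1/8-o(1)}\le\rho_n\le n^{-c}.$$

*Proof.* Lemma 5 holds for every small $\varepsilon$, uniformly in $\mu$. Insert its bounds in (1) and apply Lemma 1. □

**Theorem 2 (scaling limit).** Suppose that Assumption 1 holds.

(a) Fix finitely many distinct points $(\tau_i,w_i)\in[0,1)\times\mathbb R$. Among the observations used in $\mathcal B_n$, take those nearest to the locations $\tau_n(f)=\tau_i$, $u=w_i\rho_n$. Their paths converge jointly in law, in the uniform norm, to coalescing standard Brownian motions started from the $(\tau_i,w_i)$. The merging times converge, jointly with the paths, to the coalescence times truncated at $1$.

(b) $\mathcal B_n$ converges in law to the Brownian web $\mathcal B$.

*Proof.* *Step 1. One run.* Take $J$ from Lemma 7. Choose $H=SL^k$ so large that Lemma 5 applies and $(L^2J)^2=o(EX(H)^2)$. Put $D=HL^3$ and $z_j=h(\varphi(v_0))+jH$. Let $\mathcal F_j$ be generated by the points below height $z_j$.

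Consider a run whose starting point $p$ is $\mathcal F_j$-measurable and lies below $z_j-10\ell$. Stop it if it gets halfway to a side of $Q$. Put

$$U(z)=\sqrt n\,u(g_p(z)),\qquad M_j=E[U(z_j+J)\mid\mathcal F_j],\qquad \xi_j=U(z_{j+1}+J)-U(z_j+J).$$

By Lemma 2,

$$M_j=U(z_j)+O(L^2J),\qquad M_{j+1}-M_j=\xi_j+O(L^2J),\qquad |M_{j+1}-M_j|\le D.$$

Moreover, $E[M_{j+1}-M_j\mid\mathcal F_j]=E[\xi_j\mid\mathcal F_j]$ exactly.

Let $y_j$ be the location with height $z_j$ and $\sqrt n\,u=U(z_j-5\ell)$. It is $\mathcal F_j$-measurable. Apply Lemma 4 at $y_j$, conditionally on $\mathcal F_j$, for the levels $z_j+J$ and $z_{j+1}+J$. Outside the exceptional events,

$$\xi_j=\sqrt{\mu/f(y_j)}\;|\nabla u(y_j)|\,\big(X_q(H+J)-X_q(J)\big)+O(\delta), \tag{2}$$

where $q=\Phi(g_p(z_j+10\ell))$ and the abscissa is oriented like $u$. This point $q$ satisfies the hypotheses of Lemmas 5 and 7.

First take the model with $\eta=0$. Lemma 7 and (2) give

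$$|E[M_{j+1}-M_j\mid\mathcal F_j]|\le H\sigma L^C. \tag{3}$$

There are $O(\sqrt n/H)$ steps. By (3) and Azuma's inequality, $u$ changes by at most $\sqrt\sigma L^C$ along the whole run, outside a negligible event. So the stopping never takes place.

Next, for any point of the arc with height in $[z_j,z_{j+1}]$, take the model whose $\mu$ is the value of $4f^3/|\nabla f|^2$ at that point. Now $\eta\le\sqrt\sigma L^C$. By (2) and Lemma 5,

$$E[(M_{j+1}-M_j)^2\mid\mathcal F_j]=(1+o(1))\,\frac{4f^2|\nabla u|^2}{|\nabla f|^2}\,H\sqrt n\;\Theta\!\left(\frac{4nf^3}{|\nabla f|^2}\right),$$

uniformly in the chosen point. Average over this point, using $dh=\sqrt n\,dv/(2v)$. Put $Z_j=M_j/(\sqrt n\rho_n)$, and let $\Delta_j$ be the increment of $\tau_n$ in step $j$. Then $\sigma L^{-C}\le\Delta_j\le\sigma L^C$, and

$$|Z_{j+1}-Z_j|\le\sqrt\sigma L^C,\qquad E[Z_{j+1}-Z_j\mid\mathcal F_j]=o(\Delta_j),\qquad E[(Z_{j+1}-Z_j)^2\mid\mathcal F_j]=(1+o(1))\Delta_j. \tag{4}$$

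By Lemma 2, the path of $p$ is uniformly $o(1)$ from the interpolation of $Z$.

*Step 2. Two runs.* Call two runs *close* at step $j$ if $|M_j-M_j'|\le LD$. If they are not close, then $\xi_j$ and $\xi_j'$ depend on new points in disjoint regions. Hence

$$E[(Z_{j+1}-Z_j)(Z'_{j+1}-Z'_j)\mid\mathcal F_j]=o(\Delta_j). \tag{5}$$

Lemma 6, together with Lemma 4 on a larger disc, gives the following for every fixed $a$.

(M) If $|M_j-M_j'|\le SL^a$, then with conditional probability $1-o(1)$ the runs have a common gate within $L^{C(a)}$ further steps.

These steps take clock time $o(1)$.

*Step 3. Proof of (a).* By (4), the processes differ by $o(1)$ from martingales with uniformly small jumps and convergent brackets. They are therefore tight, and their subsequential limits $B^i$ are continuous martingales with the limiting brackets [19, Chapters VI and IX]. Each $B^i$ is a standard Brownian motion.

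Along the subsequence, let $T^{ij}$ be the limit of the first time at which runs $i$ and $j$ are close, truncated at $1$. By (M), it is also the limit of their merging time, and $B^i=B^j$ after $T^{ij}$. By (5), $\langle B^i,B^j\rangle$ is constant up to $T^{ij}$.

The difference of two runs cannot change sign before they are close. Thus $B^i-B^j$ does not change sign before $T^{ij}$. Up to that time it is a Brownian motion of variance $2$, which changes sign immediately after hitting zero. So $T^{ij}$ is the first meeting time. Lévy's characterization, applied between successive meeting times, proves (a).

*Step 4. Proof of (b).* We count branches through an estimate for pairs, as is done for coalescing walks in [18]. Fix $\theta>0$. We claim that, with $d=\sqrt\sigma L^C$, two runs at distance $G=|Z_j-Z_j'|$ satisfy

$$P(\text{not merged after clock time }\theta\mid\mathcal F_j)\le C(G+d)/\sqrt\theta. \tag{6}$$

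We may assume $G\le\sqrt\theta$. Follow $\psi(G)=G(4\sqrt\theta-G)$ until the runs merge or $G>\sqrt\theta$. When they are not close, (4) and (5) show that the conditional mean of $\psi$ decreases by at least $\Delta_j$. By (M), the expected number of steps at which they are close and unmerged is at most $L^C$. Each such step changes $\psi$ by at most $\sqrt{\theta\sigma}L^C$. By optional stopping, the expected clock time used and $\theta P(G\text{ exceeds }\sqrt\theta)$ are both at most $C\sqrt\theta(G+d)$. This proves (6).

Now consider all runs that lie, at a given clock time, in an interval of normalized length $A\ge1$. Let $N$ be the number of their distinct gates, so that $N\le2n$. Order these gates by their values of $Z$. At most $2A/d$ of the gaps between neighbours exceed $d$. By (M), each of the other neighbouring pairs merges within $L^C$ steps with probability at least $1/2$. After $L$ such rounds, which take time $o(1)$ and move the runs by $o(1)$, we have $EN\le CA/d$. Summing (6) over neighbours now gives

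$$EN\le CA/\sqrt\theta\quad\text{after clock time }\theta\le 1. \tag{7}$$

Fix $\zeta>0$. We find a finite set of starting locations such that, with probability at least $1-\zeta$ for large $n$, every path of $\mathcal B_n$ is within $\zeta$ of one of their paths. The web has the same property by compactness, so (b) will follow from (a).

Branches do not cross, because the MST is planar. Using the paths started at $(0,\pm A/2)$ as barriers, with $A$ large, we need only treat starting positions in $[-A,A]$.

Start paths at all multiples of $\theta$, from a spatial grid of spacing $\zeta/20$. If $\theta$ is small, (a) and the Gaussian tail bound show that, with high probability, none of them moves more than $\zeta/100$ in time $4\theta$. By planarity, no path then moves more than $\zeta/4$ in its first $3\theta$ units of time.

By (7), the paths started in $[(i-1)\theta,i\theta]$ occupy a tight number of gates at time $(i+1)\theta$. Start further paths at that time from a finer grid. If this grid is fine enough, (6) shows that with high probability each of the former paths merges with the nearest grid path by time $(i+2)\theta$. This gives the required finite set.

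*Step 5. Fixed sample size.* Outside a negligible event, the runs examine only the points in a tube $|u|\le\sqrt\sigma L^C$ about the arc. Whether this is so can be read from the points in the tube. The restrictions to the tube of the Poisson process and of the $n$-sample are within total variation distance $\int_{\rm tube}f\to0$. Both assertions therefore hold for the $n$-sample. □

## 4. SOME APPLICATIONS

### 4.1. Estimation of a gradient line without a window

A run requires no density estimate and no tuning. Theorem 2(a) gives its error as an estimate of the gradient line.

**Corollary 1.** Under Assumption 1, start a run at the observation chosen in Theorem 2(a) for $(\tau,w)=(0,0)$. Let $P_n$ be the first point with $f\ge v_1$ that it reaches. Then $u(P_n)/\rho_n$ converges in law to a standard normal variable.

The estimate is thus consistent, and its limit law is centred. By Theorem 1, its error is of order at least $n^{-1/8-o(1)}$. For comparison, the planar window of [1] is of order $n^{-1/4}$.

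As an example, take the standard Gaussian density, let $u$ be the polar angle, and let the arc run from radius $r_0$ to radius $r_1$, with $0<r_1<r_0$. Then (1) becomes

$$\rho_n^2=\int_{r_1}^{r_0}2r^{-3}\,\Theta\big(4nf(r)/r^2\big)\,dr.$$

### 4.2. Grouping of observations by branches

Deleting an edge of the MST groups together the observations whose branches pass through it. The width of such groups follows from Theorem 2(a) and the reflection principle.

**Corollary 2.** Under Assumption 1, take the observations chosen in Theorem 2(a) for $(0,0)$ and $(0,w)$, $w>0$. The probability that their merging time is at most $\tau\in(0,1)$ tends to $P(|N|\ge w/\sqrt{2\tau})$, where $N$ is standard normal.

## 5. DISCUSSIONS

The exact exponent of $\rho_n$ is not determined here. Theorem 1 reduces it to the width of the critical window. The value predicted for planar percolation is $|W(s)|=s^{-3/4+o(1)}$, which would give $\rho_n=n^{-3/28+o(1)}$. We have not proved this value for the present model, and Theorem 2 does not need it.

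Critical points of $f$ are excluded. The proof uses crossing estimates and the order of branches, both of which are special to the plane. It does not cover dimensions three and higher.

## 6. SUMMARY

Along a regular gradient arc of a positive $C^3$ planar density, the MST of a sample has an explicit scaling limit. Its branches follow the gradient line, and their transversal fluctuations and mergers converge to the Brownian web. The density enters only through the clock and the scale in (1). This scale is a resolution that the data select by themselves, and it lies between $n^{-1/8-o(1)}$ and $n^{-c}$.

## APPENDIX

### Tools

We use four known results.

**(T1)** The Mecke formula and the Harris inequality for Poisson processes [20]. We also use the BK inequality [21]: the probability of $j$ vertex-disjoint paths of a given kind is at most the $j$th power of the probability of one.

**(T2)** For each $\kappa>0$ there is $c>0$ such that $p_t^*(b)\le1-\kappa$ implies $p_t(b)\ge c$, and likewise with $p_t$ and $p_t^*$ exchanged. This is [22, Theorem 1], which holds for every symmetric, positively associated bond percolation on $\mathbb Z^2$. Apply it to the bonds of a fine lattice that meet no edge of $G_t$, and to the dual process, and let the mesh tend to zero.

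**(T3)** There is $\varepsilon_0>0$ such that, if $b\ge10t$ and $p_t(b)\ge1-2\varepsilon_0$, then $1-p_t(b')\le Ce^{-cb'/b}$ for all $b'\ge b$. The same holds for $p_t^*$. This is the usual renormalization argument [23], which needs only finite range dependence. By continuity in $t$, both crossing probabilities are at most $1-2\varepsilon_0$ at $t=t_c$.

**(T4)** For an event of probability in $[c,1-c]$ in a product of $m$ probability spaces, there is a coordinate such that, with probability at least $c'(\log m)/m$, the other coordinates do not determine the event [24].

*Nets.* An occupied (vacant) *net* of mesh $b$ over a set $U$ is the following event. For each square of the grid $b\mathbb Z^2$ within $3b$ of $U$, the four bricks forming the ring around it have occupied (vacant) crossings. This depends only on the points within $6b$ of $U$.

Consider the paths of diameter at least $5b$ that pass within $3b$ of $U$. A vacant net excludes them. If $U$ is connected, an occupied net puts them all in one cluster.

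For $t\in W(S)$ and $b_0\le b\le S$, a net with $j$ bricks has probability at least $c^j$, by (T1) and (T2). Write $B_r$ for a disc and $A(r,R)$ for an annulus. Two consequences hold for $b_0\le r\le R\le S$.

- A path from $B_r$ to distance $R$ exists with probability at most $C(r/R)^c$.
- The largest number of disjoint paths of diameter at least $R/10$ in $B_R$ has bounded mean.

*A conditioning inequality.* Attach to each finite point set $\xi$ a decreasing event $\mathcal D_\xi$ and an event $\mathcal A_\xi$. Call $\xi\subset\mathcal P$ *selected* if the *rest* $\mathcal P\setminus\xi$ belongs to $\mathcal D_\xi$. If each $\mathcal A_\xi$ is increasing, then

$$E\sum_{\xi\text{ selected}}1\{\mathcal P\setminus\xi\in\mathcal A_\xi\}\le E\sum_{\xi\text{ selected}}P(\mathcal A_\xi). \tag{A1}$$

If each $\mathcal A_\xi$ is decreasing, the inequality is reversed. Indeed, the Mecke formula writes the two sides as integrals of $P(\mathcal D_\xi\cap\mathcal A_\xi)$ and $P(\mathcal D_\xi)P(\mathcal A_\xi)$, and the Harris inequality applies.

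### Proof of Lemma 1

Multiplying $t$ by $1+\eta$ amounts to a dilation and a multiplication of the intensity by $(1+\eta)^2$. On a region of area $O(b^2)$, the latter changes the law by $O(|\eta|b)$ in total variation. With (T3), this gives $|W(s)|\ge c/s$.

For the upper bound let $S$ be any large number, let $t\in W(S)$, and let all radii be at most $S$. A cluster of an annulus is *crossing* if it comes within $t$ of both boundary circles. Let $a_t(r,R)$ be the probability that $A(r,R)$ has two crossing clusters. Add the points $(\pm t/2,0)$, and let $\alpha_t(s)$ be the probability that they lie in distinct clusters of $B_s$, both coming within $t$ of $\partial B_s$. Put $\beta_t(s)=s^2\alpha_t(s)$.

*Step 1. A lower bound.* For $r$ larger than a constant and $R\ge2r$,

$$a_t(r,R)\ge c\,(r/R)^2\log(R/r). \tag{A2}$$

To see this, tile a torus of side $4R$ by squares of diameter between $r/2$ and $r$. By nets, the existence of a non-contractible cycle has probability in $[c,1-c]$. Suppose that the points outside a square do not determine this event. Then the annulus $A(r,R)$ about the square has two crossing clusters. Otherwise every passage of a cycle through the square could be rerouted inside the annulus, without changing its homotopy class. Now (T4) gives (A2).

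*Step 2. Separation.* For each crossing cluster of $A(s/2,s)$ take its shortest crossing path, and call the outer end of this path its *tip*. Being such a path is preserved when other points are deleted. Call the annulus *bad* if some tip is within $\eta s$ of a path of diameter at least $s/4$ in another cluster. By (A1) and the two consequences above, this has probability at most $C\eta^c$. Given $\kappa>0$, fix $\eta$ so that the probability is at most $\kappa$ for all $s\ge s_*(\eta)$.

An *inner pair* at radius $s$ consists of the clusters $C_1,C_2$ in $B_s$ of the two added points, subject to two conditions:

- they are not joined in $B_{2s}$;
- each has a point within $t$ of $\partial B_s$, again called a tip, that is farther than $\eta s$ from the other cluster.

Let $\alpha^*(s)$ be the probability of an inner pair. Define an *outer pair* $C_1',C_2'$ similarly, as crossing clusters of $A(s,R)$ that are not joined in $A(s/2,R)$ and have separated tips at $\partial B_s$. Let $a^*(s,R)$ be the probability that an outer pair exists. Independence of disjoint regions gives

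$$\alpha(2s)\le\alpha^*(s)+\kappa\,\alpha(s/2),\qquad a(s/2,R)\le a^*(s,R)+\kappa\,a(2s,R). \tag{A3}$$

*Step 3. Gluing.* For $s\ge s_*$ and $64s\le s'\le R/2$, we show

$$\alpha(R)\ge c(\eta)\,(s/s')^{C_1}\,\alpha^*(s)\,a^*(s',R), \tag{A4}$$

where $C_1$ does not depend on $\eta$.

The two pairs are independent. At the cost of a factor $c(\eta)$, fix the four tips to relative accuracy $\eta/10^4$. Put $b(x)=\eta|x|/1000$ if $|x|\le4s$ or $|x|\ge s'/4$, and $b(x)=|x|/1000$ otherwise.

Join the prescribed inner positions to the outer ones by two curves. They leave radially, become antipodal before radius $3s$, run radially, and reverse this procedure after radius $s'/3$. They can be chosen so that each point $x$ of curve $i$ is at least $100b(x)$ from the other curve and from $C_{3-i}\cup C'_{3-i}$. Let $R_i$ be the union of the discs of radius $6b(x)$ along curve $i$. The nets below have mesh between $b(x)/2$ and $b(x)$, chosen annulus by annulus. They use at most $C(\eta)+C\log(s'/s)$ bricks.

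Select the union of the two pairs, and require of the rest a vacant net over $A(s/2,2s')$. On this event there are no other crossing clusters, so at most two ordered selections are possible. By the reversed form of (A1), the event has probability at least $c(\eta)(s/s')^{C}\alpha^*(s)a^*(s',R)$.

On this event, no path of the rest links $C_1\cup C_1'\cup R_1$ to $C_2\cup C_2'\cup R_2$. A link from $C_1$ to $C_2$ would have to leave $B_{2s}$, and one from $C_1'$ to $C_2'$ would have to enter $B_{s'/2}$. These links, and all the others, are too long for the vacant net. Hence the following event $F$ occurs:

- each added point is joined to its prescribed inner position, and each prescribed outer position is joined to $\partial B_R$;
- no path of points outside $R_1\cup R_2$ comes within $t$ of both $R_1$ and $R_2$.

Given the points outside $R_1\cup R_2$, the event $F$ is increasing. By the Harris inequality, we may add occupied nets along the two curves at the cost $c(\eta)(s/s')^C$. This produces the event defining $\alpha(R)$ and proves (A4).

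Choose $\kappa<4^{-C_1}/2$ and iterate (A3). The inner iteration ends at a bounded radius, where $\alpha^*\ge c$ by an explicit configuration. The outer one ends at a radius in $(R/8,R/2]$, where $a^*\ge\kappa$ by (A2) if $\kappa$ is small. Applying (A4) to each pair of terms gives a convergent geometric series. Thus, with $r_*=2s_*$,

$$\alpha_t(R)\ge c\,\alpha_t(s)\,a_t(16s,R)\qquad(r_*\le s\le R/64). \tag{A5}$$

*Step 4. Conclusion.* By (A2) and (A5), $\beta_t$ at least doubles when the radius is multiplied by a large constant. Hence

$$\beta_t(s)\le C(s/S)^{c_1}\beta_t(S)\qquad(r_*\le s\le S/64). \tag{A6}$$

Add the edges inside $B_{S/2}$ in order of length, up to length $\sup W(S)$. Call a cluster *big* if its diameter is at least $S/8$. The number of mergers of two big clusters is at most the number of births of a big cluster from two small ones. Different births supply disjoint paths of diameter at least $S/8$, so this number has bounded mean.

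An edge of length $t$ centred in $B_{S/4}$, around which the event defining $\alpha_t(S)$ occurs, is such a merger. The Mecke formula therefore gives

$$\int_{W(S)}\beta_t(S)\,dt\le C. \tag{A7}$$

Since $\beta_t(S)\ge cS^{c_1}$ by (A6), the lemma follows. □

### An estimate for breaks

Return to $S=S_n$. Fix $k\ge1$ and put

$$\gamma=\sigma L^k,\qquad t_\pm=t_c\pm\gamma,\qquad s=SL^{-(k+2)/c_1}.$$

An edge with length in $[t_-,t_+)$ is an *$r$-break* if the following holds in the disc of radius $r$ about its midpoint. Its endpoints start two $t_+$-paths that come within $t_+$ of the boundary, and no $t_-$-path, even a single vertex, joins these two paths. Let $\bar a(r,R)$ be the probability that $A(r,R)$ has two crossing $t_+$-paths not joined in it by a $t_-$-path.

Put $s_j=r_*K^j$ and $\Pi_j=\prod_{i<j}\bar a(s_i,s_{i+1})$. We show that, for a suitable $K=K(\varepsilon)$,

$$\gamma\,s_j^2\,\Pi_j\le C/L\qquad(s_j\le s). \tag{A8}$$

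By (A7) there is $t_0\in W(S)$ with $|t_0-t_c|\le\sigma$ and $\beta_{t_0}(S)\le C/\sigma$. We first claim that

$$\bar a(r,Kr)\le a_{t_0}(16r,Kr/64)+P(B_{Kr}\text{ contains an }r\text{-break}). \tag{A9}$$

Let $\pi$ be a $t_+$-path containing no $r$-break. Contract the $t_-$-clusters of its $(r+t_+)$-neighbourhood and erase loops. We obtain a chain of distinct clusters, linked by edges of $\pi$. No link is a break, so one of the two sides of each link lies within $r$ of it. Take the cluster following the last link whose initial side does so, or the first cluster if there is no such link. This cluster contains vertices of $\pi$ within $2r$ of both ends of $\pi$.

Now suppose that the event defining $\bar a(r,Kr)$ occurs and there is no break. Apply the last paragraph to the parts of the two paths that cross $A(3r,Kr/2)$. We get two $t_-$-crossings of $A(16r,Kr/64)$, lying in distinct $t_-$-clusters of $A(r,Kr)$. If a $t_0$-path joined them in the smaller annulus, contraction and loop erasure would produce a link with both sides long. That link would be a break. This proves (A9).

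By the Mecke formula and independence of the annuli, the last term of (A9) at $r=s_j$ is at most $CK^2\gamma s_j^2\Pi_j$. By (A2) and two uses of (A5),

$$2\,\alpha_{t_0}(s_j)\,a_{t_0}(16s_j,s_{j+1}/64)\le C_2\,\alpha_{t_0}(s_{j+1}),$$

with $C_2\ge1/\alpha_{t_0}(r_*)$ independent of $K$. Choose $K$ so that $C_2^j\le L$ whenever $s_j\le n$.

We show by induction that $\Pi_j\le C_2^{j+1}\alpha_{t_0}(s_j)$. If this holds at $j$ and $s_j\le s$, then (A6) gives (A8) at $j$. The last term of (A9) is then $o(1)$, so by (A2) it is smaller than the first term. The bound at $j+1$ follows, and (A8) is proved.

Now work in a disc of radius $D\in[s,n]$. Restrict the length of an edge to an interval of size $\theta\gamma$, which may depend on its position. The Mecke formula and (A8) give

$$E\,\#\{\text{restricted }s\text{-breaks}\}\le C\theta(D/s)^2. \tag{A10}$$

Next count pairs $e\neq e'$ of $s$-breaks, where the interval restricting $|e'|$ may also depend on $e$. Suppose that their distance is of order $d$. Use the annuli $A(s_i,s_{i+1})$ about both edges up to radius $\min(s,d/3)$, and those about $e$ between radii $2d+r_*$ and $s$. These annuli are disjoint and contain no endpoint of $e$ or $e'$. Only a bounded number of the annuli about $e$ are omitted, and each has $\bar a\ge cK^{-2}$. By (A8), each dyadic range of $d$ contributes at most $C\theta(D/s)^4$. Pairs with a common endpoint obey the same bound. Hence

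$$E\,\#\{\text{restricted pairs}\}\le C\theta(D/s)^4\log n. \tag{A11}$$

### Proof of Lemma 2

At height $h$, the graph $G(z)$ is locally a homogeneous graph of radius $t_c\exp((h-z)/\sqrt n)$, up to a bounded change of scale. Recall that $|W(S)|\ge\sigma$ and $|W(2S)|<2\sigma$. Let $S'$ be a small constant multiple of $S$. Monotonicity in the intensity, (T2) and (T3) give the following for both $G(z)$ and $G(z+S')$.

- There is a height $z^*=z+O(S)$ such that bricks of mesh $S'$ have occupied crossings with probability at least $c$ near and above $z^*$, and vacant crossings with probability at least $c$ near and below $z^*$.
- For $b\ge CS$, occupied crossings above $z+CS$ and vacant crossings below $z-CS$ fail with probability at most $Ce^{-cb/S}$.

We also use a geometric fact. If two edges cross, their quadrilateral has an angle of at least $\pi/2$, so an endpoint of one edge lies in the disc having the other as diameter. The disc on an MST edge is empty. It follows that an MST edge, or an edge of $G(z)$, that crosses an edge of $G(z+S')$ has an endpoint in the $G(z+S')$-cluster of that edge. The empty disc also gives the bound $\log^2n$ on MST edges, outside a negligible event.

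Put $r=S\log^2n$ and $\ell_0=S\log^5n$. We claim that outside a negligible event, for all $z\in S'\mathbb Z$ and all paths near $Q$ of diameter at least $\ell_0$:

(P) a path of $G(z)$ lies above height $z-\ell_0$ and meets $\mathcal C(z+S')$;

(P′) an MST path with a vertex above height $z+\ell_0$ meets $\mathcal C(z)$.

Outside a negligible event, there is a vacant net of mesh $r$ for $G(z)$ below $z-Cr$. There is also an occupied net of mesh $r$ for $G(z+S')$ from height $z+Cr$ up into the target. These give (P′). They also give (P), except for paths confined to the band $|h-z|\le Cr$.

On the scale $\ell_0$ this band is straight to within $o(S)$. Cut it into columns of width $C'r$, extended to heights $z\pm3Cr$. A confined path crosses at least $\log^2n$ consecutive columns. In one column, let $x$ be the point of the axis at height $z^*$. Select the set of points joined within the column, in $G(z+S')$, to a point above $z+2Cr$.

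With probability at least $c$, there are occupied nets along the axis from $x$ upwards. Use mesh $S'$ within a large multiple of $S$ from $x$, and mesh proportional to the distance from $x$ beyond that. The probabilities of the bricks then have a product bounded below. On this event, the selected set contains a circuit around $x$ joined to the top.

By the reversed form of (A1), with probability at least $c$ the rest has in addition the analogous vacant nets for $G(z)$ along the axis from $x$ downwards. Then every path of $G(z)$ crossing the column within the band meets the selected set, and hence meets $\mathcal C(z+S')$. The columns are independent, so a union bound proves (P).

Consider now a run, with $z\in S'\mathbb Z$. By (P′), the points reached before $g_p(z)$ lie below $\max(z,h(p))+\ell_0$. If $z\le h(p)-\ell_0$, they lie within $\ell_0$ of $p$. By (P), the points reached from $g_p(z)$ onwards lie above $z-\ell_0$. Those reached from $g_p(z)$ until just before $g_p(z+S')$ are connected in $G(z)$ and avoid $\mathcal C(z+S')$, so their diameter is less than $\ell_0$. Summing over the levels proves the lemma, since $\ell_0/S'=o(L)$. □

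### Proof of Lemma 3

Rescale abscissa and height by a common factor so that the intensity is one. An edge of length $t=O(1)$ at height $h$ then has level

$$h+\sqrt n\log(t_c/t)+O(1). \tag{A12}$$

Let $e$ be the edge by which the tree path from $p$ enters $g_p(z)$. After $g_p(z-4\ell)$ this path has levels above $z-4\ell$, and by Lemma 2 that part extends a distance at least $c\ell$ on both sides of $e$. Take $k=2$ in the estimate for breaks. Near $e$, that part is a $t_+$-path, while every $t_-$-edge has a higher level than $e$. Since $e$ is an MST edge, no $t_-$-path near $e$ joins its two sides. Thus $e$ is an $s$-break within $2\ell$ of height $z$, and (A10) applies. □

### Proof of Lemma 4

In unmagnified coordinates centred at $y$, put $\Phi(y_1,y_2)=(y_1,\phi)$, where

$$\int_0^{\phi}f^*(y_1,w)\,dw=\int_0^{y_2}f(y_1,w)\,dw.$$

On the disc, the derivative of $\Phi$ is $I+O(r(\eta+r))$, with $r=D/\sqrt n$. This gives the bounds by $\delta$. By Lemma 1, $\delta\ge1$. We may assume $\delta\le S$, since otherwise the probability bound is trivial. Identify the coupled points, and mark model quantities by a star.

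Use the estimate for breaks in the model, with exponent $k+1$. Exclude the event that two $s$-breaks in the disc have model levels within $4\delta$ of each other, or that one has model level within $4\delta$ of $z'$ or $z''$. By (A10)–(A12), this event has probability at most $(\delta/S)L^C\le(\eta+\sigma)L^{C(k)}$.

Let $\Gamma$ be the tree path from $p$ to the target, and $\Gamma^*$ the model tree path from $q$. Let $b(x)$ and $b^*(x)$ be the lowest levels on the two tree paths from a vertex $x$. For the vertices considered below,

$$b^*(x)\ge\min(b(x)-\delta,\ z''+4\ell),\qquad b(x)\ge\min(b^*(x)-\delta,\ z''+4\ell). \tag{A13}$$

Indeed, follow either path up to height $z''+10\ell$. By Lemma 2 it stays in the coupled region. Its part after the gate of level $z''+5\ell$ is long, so by (P) it meets the set $\mathcal C(z''+4\ell)$ of the other process.

As in Lemma 3, every edge of $\Gamma$ after $q$ with level at most $z''+\ell$ is an $s$-break. Hence $b(q)>z'+3\delta$, and $b^*(q)>z'+2\delta$. So the relevant part of $\Gamma^*$ lies in the $G(z')$-cluster of $q$, which $\Gamma$ avoids before $q$. Prolong $\Gamma^*$ backwards by that earlier part of $\Gamma$. It follows that every edge of $\Gamma^*$ with level at most $z''+\ell$ is an $s$-break too.

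Let $x$ be a common vertex of the two paths, initially $q$. By (A13) and the exclusion, $b(x)\le z''$ if and only if $b^*(x)\le z''$. In that case, the lowest edges on the two tails are breaks whose model levels differ by at most $2\delta$. They are therefore the same edge $e$.

Let $x'$ be the later endpoint of $e$ on $\Gamma^*$. The exclusion gives $b^*(x')>\lambda^*(e)+4\delta$, so $b(x')>\lambda(e)$. Thus $x'$ is also the later endpoint of $e$ on $\Gamma$. Repeat the argument from $x'$. The first vertex obtained with $b>z''$ is the gate of level $z''$ in both processes. □

### Proof of Lemma 5

Put $\ell_1=SL^3$. Over a height $O(\ell)$ a run moves by $o(\ell_1)$. Tree paths do not cross, and they coincide after meeting. Hence two runs whose abscissae differ by at least $\ell_1$ at one level keep their order, up to an error $\ell_1$, at all higher levels. By reflection, the mean abscissa of a run started nearest to a fixed location is the abscissa of that location.

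Fix a final level $Z\in[100\ell,\sqrt n]$. Let $\mathcal F_z$ be generated by the points below height $z$, and put $M(z)=E[X(Z)\mid\mathcal F_z]$. The abscissa $Y=X(z-5\ell)$ is $\mathcal F_z$-measurable; take $Y=0$ if $z\le10\ell$. The runs started nearest to $(Y\pm2\ell_1,\,z+5\ell)$ use only points above $z$, and they enclose our run. Therefore

$$|M(z)-X(z)|\le4\ell_1.$$

For $z\ge Z-10\ell$ this bound follows directly from Lemma 2. Along the levels $z_j=20j\ell$, the martingale $M$ has steps at most $10\ell_1$. Azuma's inequality gives $|X(Z)|\le\sqrt{ZS}\,L^C$ outside a negligible event.

For a lower bound on the steps, let $\mathcal G$ be the set of gates at level $z_j+15\ell$ of all points with height in $[z_j+4\ell,\,z_j+6\ell]$. It contains the gate of our run. Consider the set

$$\{E[X_q(Z)\mid\mathcal F_{z_{j+1}}]:\ q\in\mathcal G\}.$$

It contains $M(z_{j+1})$. By Lemma 2 it depends only on the points between heights $z_j$ and $z_{j+1}$, so it is independent of $\mathcal F_{z_j}$. Its law is invariant under horizontal translations, and by Lemma 3 its intensity is at most $L^C/S$. With conditional probability at least $1/2$, it therefore has no point within $SL^{-C}/4$ of $M(z_j)$. Thus

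$$E[(M(z_{j+1})-M(z_j))^2\mid\mathcal F_{z_j}]\ge S^2L^{-C}. \tag{A14}$$

We obtain $ZSL^{-C}\le EX(Z)^2\le ZSL^C$. Since $X(\sqrt n)=\sqrt n\,\vartheta+O(\ell_1)$, the bounds on $\Theta$ follow.

Both $X_p(H)$ and $X(H)$ lie, up to $\ell_1$, between the runs started nearest to $(\pm SL^5,0)$. The gap between those two runs has mean $2SL^5$ and size at most $\sqrt{HS}L^C$. Hence

$$E(X_p(H)-X(H))^2\le S\sqrt{HS}\,L^C,$$

which is $o(EX(H)^2)$ when $k$ is large.

Finally take $Z=\sqrt n$ and sample $M$ at the multiples of $H$. At each of these levels, compare our run with a fresh run started just above it. By the last estimate and vertical invariance, every full increment has second moment $(1+o(1))EX(H)^2$. Summing gives $n\Theta(n\mu)=(1+o(1))(\sqrt n/H)\,EX(H)^2$. □

### Proof of Lemma 6

We may assume $k\ge3$. Put $w=SL^{k+2}$ and $N=\lceil L^a\rceil$, and start runs nearest to $(iw,0)$ for $0\le i\le N$. Let $G$ be the difference between the martingales of the last run and of the first, as defined in the proof of Lemma 5. It starts near $Nw$, stays above $-C\ell_1$, and has steps at most $20\ell_1$.

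While $G\ge100\ell_1$, the two increments depend on disjoint parts of the new band and are conditionally independent. By (A14), the conditional variance of a step of $G$ is then at least $S^2L^{-C}$. By optional stopping, $G$ reaches $LNw$ with probability $O(1/L)$. Also, the expected number of steps before it leaves $[100\ell_1,LNw]$ is at most $(LNw)^2L^C/S^2$. So, for large $k'$, with probability $1-o(1)$ it falls below $100\ell_1$ at a stopping level $z\le SL^{k'}/2$.

At that level all $N+1$ runs lie in an $\mathcal F_z$-measurable interval of length $C\ell_1$. Their gates at level $z+15\ell$ belong to a set $\mathcal G$ that is independent of $\mathcal F_z$. By Lemma 3, their number has conditional mean at most $L^{C_3}$, where $C_3$ does not depend on $a$.

By planarity, the indices that share a gate form an interval. Taking $a=C_3+1$, the expected proportion of neighbouring pairs not merged by level $SL^{k'}$ is therefore $o(1)$. By translation invariance, the runs started nearest to $(\pm w/2,0)$ merge by that level with probability $1-o(1)$. By Lemma 2 they enclose all runs started within $SL^k$ of $y$, and these must merge with them. □

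### Proof of Lemma 7

Take $k'$ from Lemma 6 with $k=4$, and put $T=SL^{k'}+20\ell$. For $j\ge1$, the abscissa $Y_j=X_p(jT-5\ell)$ is determined by the points below $jT$ and the independent randomness.

Call trial $j$ a *success* if all points with abscissa within $\ell_1$ of $Y_j$ and height in $[jT+4\ell,\,jT+6\ell]$ have the same gate at level $(j+1)T-5\ell$. This event depends only on $Y_j$ and on the points between heights $jT$ and $(j+1)T$. By Lemma 6, its conditional probability is at least $1/2$. So one of the first $L$ trials succeeds, outside a negligible event. Put $J=(L+2)T$.

Suppose that trial $j$ succeeds. The gate $g_p(jT+5\ell)$ is among the points tested. Hence, from level $(j+1)T$ onwards, the run from $p$ is a function of $Y_j$ and the points above $jT$ alone.

Reflect the points above $jT$ in the vertical line through $Y_j$. This preserves the law of the process and the event that trial $j$ is the first success. On that event it changes the sign of $X_p(z')-X_p(z)$ for $z,z'\ge J$. Summing over $j\le L$ proves the lemma. □
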